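# On the Role of Sample Dependency in Fooling Graph-Based Discriminators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph-based discriminator tests a generative model on batches of $k$ samples. Livni and Mansour (2019) asked which classes of such tests a generator can fool in a bounded number of rounds. For $k=1$, these are the classes of finite Littlestone dimension. We answer the question for every $k$, and order generators according to the dependency they allow within a batch. If the samples may share a latent variable, finite Littlestone dimension remains necessary and sufficient. If they must be independent, as in the original question, one more condition is needed: every mixture whose components nearly agree on each test must be imitable by independent samples. The triangle–overlap inequality for edge independent graph models shows that this condition can fail. We also give upper and lower bounds on the number of rounds. Finally, we prove that for $k\ge2$, no dimension that is monotone under restriction of the domain can characterize foolability.

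## 1 Introduction

Generative models are commonly trained and evaluated by asking whether a test can tell their output from real data (Goodfellow et al., 2014). Some failures, such as a lack of diversity, are easiest to detect in several samples at once. This has led to minibatch discrimination (Salimans et al., 2016), collision tests (Arora and Zhang, 2017), and packed discriminators (Lin et al., 2018).

Livni and Mansour (2019) model a test on $k$ samples as a hypergraph, and show that such tests are more expressive than ordinary ones. They leave open which classes of them are *GAM-foolable*, meaning that a generator can learn to pass all the tests after being shown a bounded number of its failures. They suggest that the answer might be an extension of the Littlestone dimension, which settles the case $k=1$ (Bousquet et al., 2020).

Our hierarchy of generators and one of our examples are adapted from the study of graph generative models. Chanpuriya et al. (2023) arrange those models by the dependency among their edges. They show that a model with independent edges can produce many triangles only if two of its samples have large *overlap*, and that shared latent variables relax this constraint. In the fooling game, such a constraint has a sharp consequence. To pass a triangle test, an independent generator must commit to particular edges. The discriminator can then reject those edges while revealing almost nothing about the data. We prove that a gap of this kind between levels of dependency is the only obstruction besides infinite Littlestone dimension.

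Let $V$ be a countable set of vertices, and call an element of $V^k$ a *batch*. Let $\mathcal G$ be a nonempty class of *tests*, which are symmetric functions $g:V^k\to\{0,1\}$. For distributions $\mu,\mu'$ on batches, write
$$\mu(g)=\mathbb E_{x\sim\mu}\,g(x),\qquad \operatorname{dist}(\mu,\mu')=\sup_{g\in\mathcal G}|\mu(g)-\mu'(g)|.$$
A *target* is a distribution $p$ on $V$. We identify it with $p^k$, so $p(g)$ is the probability that $g$ accepts $k$ independent samples.

**Definition 1 (Fooling).** In the game with accuracy $\varepsilon$, the discriminator holds a target $p$. In each round the generator proposes a distribution $q$ on $V$, and wins if $\operatorname{dist}(p,q)\le\varepsilon$. Otherwise the discriminator returns a *legal reply*: a test $g$ and a sign $\sigma$ with $\sigma(p(g)-q(g))>\varepsilon$. Let $T(\varepsilon)$ be the least number of rounds within which some deterministic strategy always wins. The class is *foolable* if $T(\varepsilon)<\infty$ for all $\varepsilon>0$.

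Hiding the sign would not change which classes are foolable, since the generator can explore both signs after each reply and win within $2^{T(\varepsilon)}$ rounds.

**Definition 2 (Spread).** A *mixture* $M$ is a finitely supported distribution over targets. It generates a batch by drawing a latent $p\sim M$ and then $k$ independent samples from $p$. Thus $M(g)=\mathbb E_{p\sim M}\,p(g)$. Its *spread* is
$$\operatorname{Sp}(M)=\sup_{g\in\mathcal G}\operatorname{Var}_{p\sim M}\,p(g).$$

Like overlap, spread is a two-sample statistic. The variance above equals $\mathbb E[g(x)g(x')]$ for two batches that share their latent, minus the same quantity for two independent batches.

**Contributions.**

- We characterize foolability for every $k$. A class is foolable exactly when its Littlestone dimension is finite and mixtures of small spread are close to independent generators.
- We bound $T(\varepsilon)$ from both sides in terms of a *centerpoint number* $N(\varepsilon)$. We also show that the second condition disappears once a batch may share a latent variable. See Table 1.
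- We show that every class of finite Littlestone dimension becomes foolable after adding vertices. This rules out a characterization by a shattering dimension. We also construct foolable graph classes for which $T(\varepsilon)$ grows arbitrarily fast as $\varepsilon\to0$.

| Generator | Foolable classes | Rounds |
|---|---|---|
| Sample independent | $\ell<\infty$, and mixtures of small spread can be imitated | between $N(\varepsilon)$ and $\tilde O(\ell N(\varepsilon/5)/\varepsilon^2)$ |
| Conditionally independent | $\ell<\infty$ | $\tilde O(\ell/\varepsilon^3)$ |
| Fully dependent | $\ell<\infty$ | $\tilde O(\ell/\varepsilon^2)$ (Bousquet et al., 2020) |

*Table 1: Summary of results. Here $\ell$ is the dual Littlestone dimension of $\mathcal G$ on $V^k$. The first row answers the question of Livni and Mansour.*

## 2 Related Work

The fooling game is a relative of learning with equivalence queries. There, unrestricted hypotheses lead to the dimension of Littlestone (1988), while restricted hypotheses require a second parameter. Examples are approximate fingerprints (Angluin, 1990; Gavaldà, 1994), consistency dimensions (Balcázar et al., 2002; Chase and Freitag, 2020), and the dual Helly number (Hanneke et al., 2021). Those results concern exact identification of Boolean concepts. Our centerpoint number is a real-valued version of Angluin's fingerprints. Our strategy adapts the weighted version spaces of Hanneke et al., using the sequential fat-shattering dimension of Rakhlin et al. (2015).

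We also draw on the structure theory of Littlestone classes. Passing to a large subset on which every test is nearly constant is an idea of Malliaris and Shelah (2014). Closing a class under nearly unanimous votes is studied by Malliaris and Moran (2022) and Malliaris et al. (2025). Lemma 2 is a variant of the minimax theorems of Hanneke et al. (2021) and Daskalakis and Golowich (2022).

The trade-off between overlap and triangle counts is due to Chanpuriya et al. (2021). Chanpuriya et al. (2023) derive it from an inequality of Friedgut (2004) and extend it to a hierarchy of dependent models. We use their inequality in one example and their way of comparing levels to organize our results.

The closest work is that of Bousquet et al. (2020). For $k=1$, they show that finite Littlestone dimension is necessary and that $\tilde O(\ell/\varepsilon^2)$ rounds suffice. Their strategy uses convexity of the set of proposals. For $k\ge2$ the product distributions $q^k$ do not form a convex set, so their argument does not apply.

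## 3 Hierarchy of Generators

We consider three nested families of proposals. Targets are always distributions on $V$, sampled independently. This section states the result for each family, and Section 4 contains the proofs.

Two parameters appear. Consider a complete binary tree whose internal nodes are labeled by tests, with outgoing edges labeled $0$ and $1$. A set $X$ of batches *shatters* the tree if the edge labels on each root-to-leaf path are the values of its tests on some $x\in X$. Let $\ell(X)$ be the largest depth of a shattered tree, and let $\ell=\ell(V^k)$. This is the dual Littlestone dimension of $\mathcal G$. It is finite exactly when the Littlestone dimension is (see Bousquet et al., 2020).

**Definition 3 (Centerpoint number).** Given a family of proposals, $N(\varepsilon)$ is the least positive integer $N$ such that every mixture $M$ admits a proposal $q$ with
$$M\{p:\ \sigma(p(g)-q(g))\le\varepsilon\}\ge 1/N\qquad\text{for all }g\in\mathcal G,\ \sigma\in\{\pm1\}.\tag{1}$$
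If there is no such integer, $N(\varepsilon)=\infty$.

### 3.1 Sample Independent (SI) Generators

An SI generator proposes product distributions $q^k$, as in Definition 1. Unless we say otherwise, "foolable" refers to this level.

**Theorem 1.** *For every $k$ and every class $\mathcal G$, the following are equivalent.*

1. *$\mathcal G$ is foolable.*
2. *$\ell<\infty$, and $N(\varepsilon)<\infty$ for every $\varepsilon>0$.*
3. *$\ell<\infty$, and for every $\varepsilon>0$ there is $\delta>0$ such that each mixture $M$ with $\operatorname{Sp}(M)\le\delta$ satisfies $\operatorname{dist}(M,q^k)\le\varepsilon$ for some distribution $q$ on $V$.*

The quantitative version holds at every level of the hierarchy.

**Theorem 2.** *For any nonempty family of proposals on $V^k$ and any $\varepsilon\in(0,1)$, writing $N'=N(\varepsilon/5)$,*
$$N(\varepsilon)\ \le\ T(\varepsilon)\ \le\ 1+O\!\left(\frac{\ell\log(2/\varepsilon)}{\varepsilon^2}\cdot N'\log(2N')\right).$$
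*Moreover, $\ell\le(k+3)2^{k+1}T(\varepsilon)$ whenever $\varepsilon\le4^{-k}/2$.*

The last bound does need an accuracy exponentially small in $k$. The class of all subsets of an infinite $k$-uniform matching has $\ell=\infty$, yet $p(g)\le k!/k^k$ for all $p$ and $g$, by the AM–GM inequality.

We now show that $\ell<\infty$ is not sufficient. Let $V$ be the edge set of the complete graph on $\mathbb N$, and let $k=3$. The test $\Delta$ accepts three edges that form a triangle. For each edge $e$, the test $o_e$ accepts batches containing $e$. A test cannot repeat along a path of a shattered tree, and each batch is accepted by at most four tests. Hence $\ell\le4$.

A proposal $q$ describes a random graph with one edge, whose overlap is $\operatorname{Ov}(q)=\sum_eq_e^2$. Friedgut's inequality, applied as by Chanpuriya et al. (2023), gives
$$q(\Delta)=\sum_{a,b,c}q_{ab}q_{bc}q_{ca}\le\Big(\sum_{a,b}q_{ab}^2\Big)^{3/2}=(2\operatorname{Ov}(q))^{3/2}\le\big(2\max_eq_e\big)^{3/2}.$$
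Take $n$ disjoint triangles, and let $M$ be uniform over the $n$ targets that are uniform on one of them. Each target has $p(\Delta)=2/9$. Set $\varepsilon=1/10$.

If $\max_eq_e\le\varepsilon$, then $q(\Delta)<0.09$, so the reply $(\Delta,+)$ is legal for all $n$ targets. If some $q_e>\varepsilon$, then $(o_e,-)$ is legal for all but at most one. Thus $N(1/10)\ge n$ for every $n$, and the class is not foolable.

There is a similar example for every $k\ge2$. Let one test accept all constant batches, and for each $v\in V=\mathbb N$ let another accept only $(v,\dots,v)$. Then $\ell\le2$. If $q_v^k\le1/4$ for all $v$, then $\sum_vq_v^k\le\max_vq_v^{k-1}\le1/2$. Using point masses as targets, the same argument gives $N(1/4)=\infty$.

### 3.2 Fully Dependent (FD) Generators

At the opposite extreme, an FD generator may propose any distribution on $V^k$.

**Theorem 3.** *A class is foolable by FD generators if and only if $\ell<\infty$.*

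Sufficiency also follows by applying the theorem of Bousquet et al. (2020) on the domain $V^k$. Necessity requires an argument, because our targets are only the product distributions.

### 3.3 Conditionally Independent (CI) Generators

Between these levels, a CI generator proposes mixtures. Its samples are independent given a latent variable shared by the batch.

**Theorem 4.** *A class is foolable by CI generators if and only if $\ell<\infty$. In that case $1+\tilde O(\ell/\varepsilon^3)$ rounds suffice.*

In the triangle example, a CI generator can propose the mixture $M$ itself. It passes the triangle test without favoring any edge, so for large $n$ the discriminator must reveal an edge of the target. This mixture has spread at most $1/n$, and no SI generator imitates it.

## 4 Proof of Main Results

### 4.1 Theoretical Preliminaries

Throughout this subsection, assume $\ell<\infty$ and fix $\gamma\in(0,1)$. We index paths in a complete binary tree of depth $D$ by $\sigma\in\{\pm1\}^D$. A subscript $t$ denotes the label of the $t$-th node on the path.

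**Observation 1.** *Suppose we have $K$ labelings of the nodes by numbers in $[-1,1]$, and a number $\theta>0$. If every path satisfies $\sum_t\sigma_tz_t\ge\theta D$ for one of the labelings $z$, then $K\ge e^{\theta^2D/2}$.*

Indeed, for a fixed labeling and a uniformly random path, Azuma's inequality bounds the probability of this event by $e^{-\theta^2D/2}$.

**Rank.** Label the nodes by pairs $(g,s)\in\mathcal G\times[0,1]$. A set $W$ of targets shatters this tree if each path has some $p\in W$ with $\sigma_t(p(g_t)-s_t)\ge\gamma/2$ for all $t$. Let $\operatorname{rk}(W)$ be the largest depth of such a tree, with $\operatorname{rk}(\emptyset)=-1$. Let $R$ be the rank of the set of all targets.

A *prediction rule* maps each sequence of tests $g_1,\dots,g_t$ to a number $y_t$. We use the following result of Ben-David et al. (2009). For every $D$, there is a family of at most $\sum_{i\le\ell}\binom Di$ binary prediction rules such that, for any $g_1,\dots,g_D$ and any batch $x$, one of the rules outputs $y_t=g_t(x)$ for all $t$.

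**Lemma 1.**

*(a) $R=O(\ell\gamma^{-2}\log(2/\gamma))$.*

*(b) Every nonempty set $W$ of targets has a function $f_W:\mathcal G\to[0,1]$ such that each set*
$$W_{g,\sigma}=\{p\in W:\ \sigma(p(g)-f_W(g))\ge\gamma\}$$
*has smaller rank than $W$.*

*(c) For every $D$, there is a family of at most $(2D+1)^R$ prediction rules such that, for any $g_1,\dots,g_D$ and any target $p$, one of the rules has $|y_t-p(g_t)|<\gamma$ for all $t$.*

*Proof.* (a) In a shattered tree of depth $D$, each path has a target with $\sum_t\sigma_t(p(g_t)-s_t)\ge\gamma D/2$. By averaging over $x\sim p^k$, the same inequality holds with $g_t(x)$ in place of $p(g_t)$ for some batch $x$. Apply Observation 1 to the labelings $y_t-s_t$ given by the binary rules. This yields $e^{\gamma^2D/8}\le\sum_{i\le\ell}\binom Di$. If $\ell=0$, this forces $D=0$. For $D\ge\ell\ge1$ the sum is at most $(eD/\ell)^\ell$, and the bound follows.

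(b) Fix $g$ and let $r=\operatorname{rk}(W)$. Define
$$a=\sup\{s\in[0,1]:\operatorname{rk}\{p\in W:p(g)\ge s\}=r\},$$
$$b=\inf\{s\in[0,1]:\operatorname{rk}\{p\in W:p(g)\le s\}=r\},$$
and set $f_W(g)=(a+b)/2$. If $a-b>\gamma$, then $W$ shatters a tree of depth $r+1$ with root $(g,f_W(g))$, which is impossible. Hence $f_W(g)+\gamma>a$ and $f_W(g)-\gamma<b$, as required.

(c) Start with the set $W$ of all targets. At time $t$, while $p\in W_{g_t,\sigma}$ for some $\sigma$, replace $W$ by that set. Then output $f_W(g_t)$, which differs from $p(g_t)$ by less than $\gamma$. There are at most $R$ replacements in total. The list of their times and signs determines a prediction rule, which we let output $0$ if its set ever becomes empty. There are at most $(2D+1)^R$ such lists. ∎

The next lemma says that a set of targets can either be split into pieces of lower rank or be represented by a concentrated mixture. Its proof is in Appendix A.1.

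**Lemma 2.** *For every nonempty set $W$ of targets and every $\beta\in(0,1/2]$, at least one of the following holds.*

*(i) There is a finitely supported distribution $\nu$ on tests such that $\nu\{g:|p(g)-f_W(g)|\ge\gamma\}\ge\beta$ for every $p\in W$.*

*(ii) There is a mixture $M_W$ such that $M_W\{p:|p(g)-f_W(g)|\ge3\gamma\}\le4\beta$ for every test $g$.*

### 4.2 Proof of the Round Bounds

We prove the three claims of Theorem 2.

**Centerpoints are necessary.** Suppose $T=T(\varepsilon)$ is finite and $N(\varepsilon)>T$. Then there is a mixture $M$ such that every proposal has a reply that is illegal for a set of targets of mass less than $1/T$. Give these replies for $T$ rounds. By a union bound, all of them are legal for some target. The generator has not won against that target, a contradiction.

**Littlestone dimension is necessary.** For a batch $x$ and a nonempty $S\subseteq[k]$, let $u_{x,S}=|S|^{-1}\sum_{i\in S}\delta_{x_i}$. Then
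$$g(x)=\frac1{k!}\sum_{S\ne\emptyset}(-1)^{k-|S|}\,|S|^k\,u_{x,S}(g).\tag{2}$$
To see this, note that $|S|^ku_{x,S}(g)$ is the sum of $g(x_{\pi(1)},\dots,x_{\pi(k)})$ over all maps $\pi:[k]\to S$. Inclusion–exclusion retains only the permutations of $[k]$, and $g$ is symmetric. Furthermore,
$$\sum_S|S|^k=\sum_j\binom kj(k-j)^k\le k^k(1+1/e)^k\le(e+1)^kk!<4^kk!.$$
So if $\varepsilon\le4^{-k}/2$, estimates of all $u_{x,S}(g)$ to within $\varepsilon$ determine $g(x)$, by rounding (2).

Suppose $T=T(\varepsilon)<\infty$ and that $V^k$ shatters a tree of depth $D$. For each leaf, choose a batch $x$ realizing its path. Run one copy of the winning strategy for each $S$, with target $u_{x,S}$, and descend the path as follows. At a node labeled $g$, while some copy $S$ has a legal reply $(g,\sigma)$, give that reply and record the symbol $(S,\sigma)$. When none remains, record the symbol "next" and descend.

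The record ends at its $D$-th "next" and contains at most $2^kT$ other symbols. It determines the leaf, because we can replay the copies and recover each branch from (2). The $2^D$ records are therefore distinct, and none is a prefix of another.

Give "next" weight $3/4$ and every other symbol weight $2^{-k-3}$. These weights sum to at most one, so Kraft's inequality gives
$$2^D(3/4)^D\,2^{-(k+3)2^kT}\le1.$$
Since $\log_2(3/2)>1/2$, we obtain $D\le(k+3)2^{k+1}T$.

**The strategy.** Set $\gamma=\varepsilon/5$, and assume that $\ell$ and $N'=N(\gamma)$ are finite. Let $\beta=1/(8N')$. The generator keeps a finite list of nonempty sets of targets with positive weights. Initially the list holds the set of all targets, with weight one. Empty sets are always discarded. Each round has three steps.

1. While a listed set $W$, of weight $w$, satisfies Lemma 2(i), replace it by the sets $W_{g,\sigma}$ with weights $w\nu(g)/2$. This terminates because ranks decrease.
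2. Every listed set now has a mixture $M_W$ from Lemma 2(ii). Let $M$ be their weighted average. Propose a $q$ satisfying (1) for $M$, with parameters $\gamma$ and $N'$.
3. On receiving $(g,\sigma)$, call $W$ *refuted* if $\sigma(f_W(g)-q(g))<4\gamma$. Replace each refuted $W$ by $W_{g,\sigma}$ and halve its weight.

We first bound the total weight from above. Step 1 does not increase it. In step 3, the event $E=\{p:\sigma(p(g)-q(g))\le\gamma\}$ has $M(E)\ge1/N'$. If $W$ is not refuted, every $p\in E$ has $|p(g)-f_W(g)|\ge3\gamma$, so $M_W(E)\le1/(2N')$. The refuted sets thus carry at least a $1/(2N')$ fraction of the weight. After $t$ replies, the total weight is at most $e^{-t/(4N')}$.

For a lower bound, let $p^*$ be the true target, put $c=\beta/2$, and consider
$$\Phi=\sum_{\text{listed }W\ni p^*}w(W)\,c^{\operatorname{rk}(W)}.$$
Initially $\Phi=c^R$, and $\Phi$ never exceeds the total weight.

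When step 1 splits a set containing $p^*$, the pieces containing $p^*$ have lower rank and total weight at least $cw$. When step 3 refutes a set containing $p^*$, we have $\sigma(p^*(g)-f_W(g))>\varepsilon-4\gamma=\gamma$. So $p^*$ survives in a set of lower rank and weight $w/2\ge cw$.

Hence $\Phi$ never decreases, and $t\le4N'R\ln(16N')$. Lemma 1(a) completes the proof of Theorem 2. ∎

### 4.3 Proofs of the Characterizations

It remains to relate centerpoints to spread.

**Lemma 3.**

*(a) If $N(\varepsilon)<\infty$, every mixture with spread less than $\varepsilon^2/N(\varepsilon)$ is within distance $2\varepsilon$ of a proposal.*

*(b) Suppose $\ell<\infty$ and that, for some $\delta>0$, every mixture with spread at most $\delta$ is within distance $\varepsilon$ of a proposal. Then $N(2\varepsilon)<\infty$.*

*Proof.* (a) Let $q$ satisfy (1) for $M$. If $\sigma(M(g)-q(g))>2\varepsilon$, then every target in the event in (1) has $|p(g)-M(g)|>\varepsilon$. By Chebyshev's inequality that event has mass less than $1/N(\varepsilon)$, a contradiction.

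(b) We may assume $\delta\le\min(1,\varepsilon^2/2)$. Apply Lemma 1 with $\gamma=\sqrt{\delta/2}$, and set $\beta=\delta/4$. Given any mixture $M$, start with the set $W$ of all targets. While some $W_{g,\sigma}$ has mass at least $\beta M(W)$, replace $W$ by it. This stops within $R$ steps, with $M(W)\ge\beta^R$.

Let $M'$ be $M$ conditioned on the final $W$. For each test,
$$\operatorname{Var}_{M'}p(g)\le\mathbb E_{M'}(p(g)-f_W(g))^2\le\gamma^2+2\beta=\delta.$$
So some proposal $q$ has $\operatorname{dist}(M',q)\le\varepsilon$. For each $g$, Chebyshev's inequality gives $|p(g)-q(g)|\le2\varepsilon$ with $M'$-probability at least $1/2$. Hence $N(2\varepsilon)\le\lceil2\beta^{-R}\rceil$. ∎

*Proof of Theorem 1.* Theorem 2 shows that conditions 1 and 2 are equivalent. Lemma 3 shows that conditions 2 and 3 are equivalent. ∎

*Proof of Theorems 3 and 4.* Necessity is the last claim of Theorem 2. For sufficiency, at both levels $M$ itself is an allowed proposal. The variable $Z=\sigma(p(g)-M(g))$ has mean zero and is at least $-1$, so $\Pr[Z\le\varepsilon]\ge\varepsilon/(1+\varepsilon)$. Thus $N(\varepsilon)\le\lceil1+1/\varepsilon\rceil$, and Theorem 2 applies. ∎

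## 5 Limits of Dimension-Based Characterizations

We return to SI generators. Theorem 1 has a different form from the result for $k=1$, which raises two questions.

1. Could a larger shattering dimension replace its two conditions?
2. Could we check a single accuracy, or bound the rounds in terms of $\ell$ and $\varepsilon$ for all foolable classes?

The answer to both is no.

### 5.1 Adding Vertices

**Theorem 5.** *A class has $\ell<\infty$ if and only if it is the restriction to $V$ of a foolable class on a countable set $V^*\supseteq V$. The extension can be chosen with the same value of $\ell$.*

*Proof.* Restriction cannot increase $\ell$, so Theorem 1 gives one direction. For the other, assume $\ell<\infty$. We build sets $V=V_0\subseteq V_1\subseteq\cdots$, extending every test as we go.

For an $m$-tuple $a$ and $\iota\in[m]^k$, write $a_\iota=(a_{\iota_1},\dots,a_{\iota_k})$. Let $\beta_m=1/(2(\ell+2)m^k)$. Call a finitely supported distribution $\lambda$ on $V_j^m$ *decisive* if, for every $g$ and $\iota$, the bit $g(a_\iota)$ takes one value with probability at least $1-\beta_m$.

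To form $V_{j+1}$, add new vertices $b_1,\dots,b_m$ for every $m$ and every decisive $\lambda$, and let $g(b_\iota)$ be that value. Distributions with the same support and the same values share one set of new vertices. The values depend only on which subsets of the support have mass above $1/2$, so $V_{j+1}$ is countable. On all other new batches, let $g$ equal $g(x^\circ)$ for one fixed $x^\circ\in V^k$. The extended tests are symmetric. Let $V^*=\bigcup_jV_j$.

By a union bound, any batch in $V_{j+1}^k$ agrees with some batch in $V_j^k$ on any given $\ell+1$ tests. So a tree of depth $\ell+1$ shattered at stage $j+1$ is already shattered at stage $j$. A shattered tree involves finitely many batches, and therefore $\ell$ is unchanged on $V^*$.

We now show that $N(\varepsilon)<\infty$ on $V^*$. The class has finite VC dimension, since its dual does (Assouad, 1983). Livni and Mansour (2019, Theorem 2) show that if fixing $k-1$ vertices always leaves a class of VC dimension at most a common bound, then the empirical distribution converges to $p$ in $\operatorname{dist}$ at a rate independent of $p$. So there is an $m$ such that every target $p$ is within $\varepsilon$ of the empirical distribution of some $m$-tuple $a(p)$.

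Given a mixture $M$, let $\lambda$ be the law of $a(p)$, and let $A$ be its support. Suppose $\lambda$ conditioned on $A$ is not decisive. Then some bit $g(a_\iota)$ splits $A$ into two parts, each of conditional mass greater than $\beta_m$. On one of the parts, $\ell(\{a_\iota:a\in A\})$ strictly decreases, since otherwise $g$ would be the root of a deeper shattered tree. Replace $A$ by that part.

The sum of these dimensions over $\iota$ is initially at most $m^k\ell$ and drops at each step. We therefore reach a decisive conditional distribution with $\lambda(A)\ge\beta_m^{m^k\ell}$. Its support lies in some $V_j^m$, so it has associated vertices $b_1,\dots,b_m$. Let $q$ be uniform on them.

For each $g$, with conditional probability at least $1/2$, we have $g(a_\iota)=g(b_\iota)$ for all $\iota$. In that case $|p(g)-q(g)|\le\varepsilon$. Hence $N(\varepsilon)\le2\beta_m^{-m^k\ell}$, and Theorem 1 applies. ∎

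**Corollary 6.** *Let $k\ge2$. If a parameter of classes cannot increase when vertices are deleted, its finiteness does not characterize foolability.*

*Proof.* Section 3.1 gives an unfoolable class with $\ell<\infty$. By Theorem 5, it is a restriction of a foolable class. ∎

This covers every dimension defined as the largest size of a shattered configuration of vertices and tests. In particular, it covers the Littlestone analogue of the graph VC dimension of Livni and Mansour.

### 5.2 Dependence on Accuracy

**Theorem 7.** *For any $n_2,n_3,\ldots\in\mathbb N\cup\{\infty\}$, there is a class with $k=2$ and $\ell\le3$ such that, for every $r\ge2$:*

- *$T(1/(4r))\ge n_r$;*
- *$T(20/r)<\infty$ if $n_2,\dots,n_r$ are finite.*

The proof is in Appendix A.2. If all $n_r$ are finite, the class is foolable, and its round complexity can grow as fast as we like. If only one distant term is infinite, the class can be fooled at a prescribed accuracy but not at all accuracies.

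## 6 Conclusion

We have characterized the foolable classes of graph-based discriminators. Littlestone dimension determines whether the discriminator's replies can be used to learn the target's statistics. The centerpoint number determines whether an independent generator can force informative replies. The second requirement holds automatically for $k=1$, and also when a batch shares a latent variable.

Our results count rounds and ignore computation. It would be useful to compute approximate centerpoints efficiently for natural classes of tests, and to determine the exact joint dependence of $T$ on $\ell$, $N$, and $\varepsilon$.

## References

- D. Angluin. Negative results for equivalence queries. *Machine Learning*, 1990.
- S. Arora and Y. Zhang. Do GANs actually learn the distribution? An empirical study. arXiv:1706.08224, 2017.
- P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 1983.
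- J. L. Balcázar, J. Castro, D. Guijarro, and H. U. Simon. The consistency dimension and distribution-dependent learning from queries. *Theoretical Computer Science*, 2002.
- S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- O. Bousquet, R. Livni, and S. Moran. Synthetic data generators: sequential and private. *NeurIPS*, 2020. arXiv:1902.03468.
- S. Chanpuriya, C. Musco, K. Sotiropoulos, and C. E. Tsourakakis. On the power of edge independent graph models. *NeurIPS*, 2021.
- S. Chanpuriya, C. Musco, K. Sotiropoulos, and C. E. Tsourakakis. On the role of edge dependency in graph generative models. arXiv:2312.03691, 2023.
- H. Chase and J. Freitag. Bounds in query learning. *COLT*, 2020.
- C. Daskalakis and N. Golowich. Fast rates for nonparametric online learning: from realizability to learning in games. *STOC*, 2022.
- E. Friedgut. Hypergraphs, entropy, and inequalities. *American Mathematical Monthly*, 2004.
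- R. Gavaldà. On the power of equivalence queries. *EuroCOLT '93*, 1994.
- I. Goodfellow et al. Generative adversarial nets. *NeurIPS*, 2014.
- S. Hanneke, R. Livni, and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. *COLT*, 2021.
- Z. Lin, A. Khetan, G. Fanti, and S. Oh. PacGAN: the power of two samples in generative adversarial networks. *NeurIPS*, 2018.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- R. Livni and Y. Mansour. Graph-based discriminators: sample complexity and expressiveness. *NeurIPS*, 2019. arXiv:1906.00264.
- M. Malliaris, O. Medrano Martín del Campo, and S. Moran. Epsilon-saturation for stable graphs and Littlestone classes. Preprint, 2025.
- M. Malliaris and S. Moran. The unstable formula theorem revisited via algorithms. arXiv:2212.05050, 2022.
- M. Malliaris and S. Shelah. Regularity lemmas for stable graphs. *Transactions of the AMS*, 2014.
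- A. Rakhlin, K. Sridharan, and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 2015.
- T. Salimans et al. Improved techniques for training GANs. *NeurIPS*, 2016.

## A Deferred Proofs

### A.1 Proof of Lemma 2

Write $d(p,g)=|p(g)-f_W(g)|$, and suppose (i) fails. For a finite set $A$ of tests, the matrix $\mathbf 1[d(p,g)\ge\gamma]$, indexed by $W\times A$, has finitely many distinct rows. The finite minimax theorem gives a mixture $M$ on $W$ with
$$M\{p:d(p,g)\ge\gamma\}\le\beta\qquad\text{for all }g\in A.\tag{3}$$

Say that $g$ *catches* a mixture if the event $d(p,g)\ge3\gamma$ has mass greater than $3\beta$ under it. We construct finite sets $A_1\subseteq A_2\subseteq\cdots$ and mixtures $M_1,M_2,\dots$. At stage $j$, group all tests according to which of $M_1,\dots,M_{j-1}$ they catch. Add one representative of each group to the previous set to form $A_j$. Then choose $M_j$ satisfying (3) for $A_j$.

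Choose $D$ with $(2D+1)^R<e^{\beta^2D/2}$. We claim that no test catches $2^D$ of the mixtures. Given the claim, the average of the first $\lceil2^D/\beta\rceil$ mixtures gives each event $d(p,g)\ge3\gamma$ mass at most $3\beta+\beta$. This proves (ii).

Suppose instead that $g$ catches $M_{j_1},\dots,M_{j_L}$, where $L=2^D$ and $j_1<\dots<j_L$. Let $h_s\in A_{j_s}$ be the representative of $g$ at stage $j_s$. For $i<s$, the test $h_s$ catches $M_{j_i}$. For $i\ge s$, the bound in (3) holds for $M_{j_i}$ and $h_s$.

Arrange $h_2,\dots,h_L$ as a binary search tree of depth $D$ with leaves $1,\dots,L$. At $h_s$, the path to leaf $i$ takes sign $+$ if $i<s$ and sign $-$ otherwise. Fix a path with tests $g_1,\dots,g_D$ and leaf $i$, and define
$$Z_t(p)=\begin{cases}\mathbf 1[d(p,g_t)\ge3\gamma]-2\beta&\text{if }\sigma_t=+1,\\ 2\beta-\mathbf 1[d(p,g_t)\ge\gamma]&\text{if }\sigma_t=-1.\end{cases}$$
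Each $Z_t$ has mean at least $\beta$ under $M_{j_i}$. So some target $p$ has $\sum_tZ_t(p)\ge\beta D$.

Take a rule from Lemma 1(c) with $|y_t-p(g_t)|<\gamma$ for all $t$, and let $b_t=\mathbf 1[|y_t-f_W(g_t)|\ge2\gamma]$. Then
$$\mathbf 1[d(p,g_t)\ge3\gamma]\le b_t\le\mathbf 1[d(p,g_t)\ge\gamma],$$
so $\sum_t\sigma_t(b_t-2\beta)\ge\beta D$. Each rule defines a labeling $b_t-2\beta\in[-1,1]$ of the tree. Observation 1 gives $(2D+1)^R\ge e^{\beta^2D/2}$, contradicting the choice of $D$. ∎

### A.2 Proof of Theorem 7

Let $V$ be a disjoint union of blocks $B_0,B_2,B_3,\dots$. For $s\ge2$, the block $B_s$ consists of $n_s$ *named* vertices, a set $K_s$ of $s$ further vertices, and one spare vertex. The block $B_0$ consists of a vertex $z$ and one spare vertex. The tests are:

- $g_0$, whose edges are the loops at $z$ and at all named vertices, together with all pairs of distinct vertices within each $K_s$;
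- $o_v$ for each named vertex $v$, whose only edge is the loop at $v$;
- $h_s$ for each $s\ge2$, which accepts $B_s\times B_s$.

Each pair is accepted by at most three tests, so $\ell\le3$.

**Lower bound.** Let $\varepsilon=1/(4r)$. For finite $n\le n_r$, let $M$ be uniform over the point masses at $n$ named vertices of $B_r$. If $q(h_r)<1-\varepsilon$, the reply $(h_r,+)$ is legal for every target of $M$. If $q(o_v)>\varepsilon$ for a named $v\in B_r$, the reply $(o_v,-)$ is legal for all but at most one.

Otherwise $q$ has mass at most $\varepsilon$ outside $B_r$, and at most $\sqrt\varepsilon\le1-1/r$ on each named vertex of $B_r$. Let $b$ be its mass on $K_r$. By Cauchy–Schwarz, $K_r$ contributes at most $(1-1/r)b^2$ to $q(g_0)$. Hence
$$q(g_0)\le(1-1/r)b^2+\sqrt\varepsilon\,(1-b)+\varepsilon\le1-1/r+\varepsilon<1-\varepsilon.$$
So $(g_0,+)$ is legal for every target of $M$. Thus $T(\varepsilon)\ge N(\varepsilon)\ge n$.

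**Upper bound.** Suppose $n_2,\dots,n_r$ are finite, and let $\varepsilon=1/r$. We may assume $20\varepsilon<1$. Given a mixture $M$, call a test *watched* if it is $g_0$, belongs to one of the blocks $B_2,\dots,B_r$, or has value greater than $\varepsilon$ under $M$. Since $\sum_sM(h_s)\le1$ and $\sum_vM(o_v)\le1$, the number of watched tests is at most some $C$ independent of $M$. If $o_v$ is watched, so is the test $h_s$ of its block.

Suppose $\operatorname{Sp}(M)\le\varepsilon^2/(2C)$. By Chebyshev's inequality and a union bound, some target $p$ is within $\varepsilon$ of $M$ on all watched tests. We modify $p$ to obtain $q$, leaving $B_2,\dots,B_r$ unchanged.

In a block $B_s$ with $s>r$ and $h_s$ watched, keep the mass of every named vertex whose test is watched. The rest of the block has some mass $\mu$ and contributes some amount $b^2\le\mu^2$ to $p(g_0)$, where $b\ge0$. Replace it by mass $b$ spread uniformly on $K_s$ and mass $\mu-b$ on the spare vertex. This lowers the value of $g_0$ by $b^2/s\le\varepsilon\mu$.

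Treat the union of $B_0$ and all remaining blocks in the same way, using $z$ in place of $K_s$ and the spare vertex of $B_0$. This does not change the value of $g_0$.

Now $q$ agrees with $p$ on all watched tests except $g_0$, where they differ by at most $\varepsilon$. On every unwatched test, $q$ has value zero and $M$ has value at most $\varepsilon$. So $\operatorname{dist}(M,q)\le2\varepsilon$. Lemma 3(b) gives $N(4\varepsilon)<\infty$, and Theorem 2 gives $T(20\varepsilon)<\infty$. ∎
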